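# Learning-Based Support Estimation in Sublinear Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to estimate the support size of a distribution from samples, when each sample comes with a prediction of its probability that is correct up to a constant factor. Eden et al. (ICLR 2021) showed that such a predictor reduces the sample complexity for error $\pm\varepsilon n$ from order $n/\log n$ to $\log(1/\varepsilon)\cdot n^{1-\Theta(1/\log(1/\varepsilon))}$. We show that this saving must be paid for in space. With $M$ bits of memory and one pass, the sample complexity is

$$\Theta\left(Ln\left(\frac{\log M}{M}\right)^{1/(L-1)}+\;L\,n^{1-1/L}\right),$$

where $L=\Theta(\log(1/\varepsilon))$ is an explicit integer. This holds for $M\ge C\log n$ and $\varepsilon\ge\min\{M,n\}^{-c}$, away from the accuracies at which $L$ jumps. For fixed $\varepsilon$, a sample-optimal estimator therefore needs, up to a constant factor, as many bits as it takes to write down its whole sample. We also prove a lower bound for any number of passes that is tight up to a logarithmic factor.

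## 1 Introduction

Counting the distinct elements of a large data set is a basic task in databases, genomics and network monitoring. In the sampling version, we receive independent samples from a distribution on $[n]$ whose nonzero probabilities are at least $1/n$. We must estimate its support size up to $\pm\varepsilon n$. For constant $\varepsilon$ this takes $\Theta(n/\log n)$ samples (Valiant & Valiant, 2011; Wu & Yang, 2019).

Either space or time can be made much smaller than $n$. To save space, one can feed $O(n)$ samples to a distinct-elements sketch of $O(\log n)$ bits (Kane et al., 2010). To save time, Eden et al. (2021) use a learned predictor that approximates the probability of each sampled element within a constant factor $b$. Their estimator needs polynomially fewer than $n$ samples, but it keeps a count for every element it sees.

It is natural to want both savings. The predictors used by Eden et al. were built for small-space algorithms (Hsu et al., 2019), and one of their data sets is backbone network traffic, where memory is scarce. With an *exact* predictor both savings are available: the estimator of Canonne & Rubinfeld (2014) is a running average of $O(1/\varepsilon^2)$ terms. Can an approximate predictor also give an estimator that is both fast and small?

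**Our results.** We show that it cannot, and we determine the trade-off. Define

$$\varepsilon_L=\varepsilon_L(b)=\frac{b-1}{2b}\left(\frac{\sqrt b-1}{\sqrt b+1}\right)^{L-1}.$$

Suppose that $L\ge2$ and that $\varepsilon$ lies between $\varepsilon_L$ and $\varepsilon_{L-1}$, a constant factor away from both. Then the one-pass sample complexity with $M$ bits is

$$\Theta\left(Ln\left(\frac{\log M}{M}\right)^{1/(L-1)}+\;L\,n^{1-1/L}\right).$$

The constants do not depend on $n$, $M$ or $L$ (Theorems 1 and 2). This has three consequences.

- **Memory limits the saving.** The factor $n^{\Theta(1/\log(1/\varepsilon))}$ saved by Eden et al. becomes $\min\{M,n\}^{\Theta(1/\log(1/\varepsilon))}$. With polylogarithmic memory, $n/\operatorname{polylog}n$ samples are necessary.
- **The sample cannot be compressed.** For fixed $\varepsilon$, a one-pass estimator with the optimal $O(n^{1-1/L})$ samples needs $\Omega(n^{1-1/L}\log n)$ bits.
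- **The cost grows with the accuracy.** For fixed $\varepsilon$, using $n/s$ samples costs $\Theta(s^{L-1}\log s)$ bits, throughout the range from logarithmic memory to the optimal sample size.

We also show that $r$ passes with $M$ bits are worth as much as one pass with $rM$ bits, up to a logarithmic factor.

The algorithm is a polynomial estimator run on a hashed subset of the domain. The main contribution is the lower bound. It rests on a general statement (Proposition 3) about the memory needed to distinguish two priors whose first $L-1$ moments agree.

### 1.1 Related work

**Estimating support size.** Lower bounds by moment matching go back to Raskhodnikova et al. (2009). Wu & Yang (2019) obtained optimal priors from the best polynomial approximation of $1/x$, and we use their construction on the interval $[1,b]$. Eden et al. (2021) introduced the present model and the idea of rescaling a polynomial estimator by the prediction. They proved a lower bound of $n^{1-\Theta(1/\log(1/\varepsilon))}$ for $b=2$. None of these bounds involves memory.

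**Streaming algorithms.** Hsu et al. (2019) and Jiang et al. (2020) use predictors to save space when the whole input is read. Restricting attention to a hashed subset of the domain is a standard device; see Chen et al. (2024) for its use with symmetric functions.

**Trade-offs between samples and memory.** Early work includes Chien et al. (2010) and Crouch et al. (2016). For uniformity testing at constant distance with $N$ samples, Diakonikolas et al. (2019) proved $NM=\Omega(n)$, and $NM=\Omega(n\log n)$ for sufficiently large polynomial $M$. See also Canonne & Yang (2024). This is the analogue of our case $L=2$. Andoni et al. (2019) found a quadratic dependence on $n/N$ for two-party closeness testing. Lovett & Zhang (2023) and Braverman et al. (2024) proved multi-pass bounds for detecting one heavy element.

Acharya et al. (2019) studied entropy estimation in small space. A recent preprint on that problem (arXiv:2612.32352) also uses moment matching under a memory constraint, without predictions. To our knowledge, no trade-off for support estimation with predictions was known. Ideas borrowed for the proofs are credited in Section 2.2.

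## 2 Learning-Based Estimation with Bounded Memory

### 2.1 Preliminaries

**Problem setting and notation.** The unknown distribution on $[n]$ has probabilities $p_i\in\{0\}\cup[1/n,1]$ and support size $S$. The predictor satisfies $\Pi(i)\le p_i\le b\,\Pi(i)$ for every $i$ in the support. An estimator has *error $\varepsilon$* if, for every such distribution and predictor, its output is within $\varepsilon n$ of $S$ with probability at least $9/10$.

An estimator with $N$ samples, $M$ bits and $r$ passes reads one sequence of $N$ independent samples $r$ times, in the same order. Each sample $i$ arrives with $\Pi(i)$. Between samples the estimator keeps a state in $\{0,1\}^M$, and its output is computed from the final state. In the lower bound, the updates may be arbitrary functions that depend on the position and the pass. The updates and the output may also use a random string that is stored for free. Our algorithm counts its clock and hash seeds as memory.

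We write $\log$ for the base-2 logarithm and $(j)_k=j(j-1)\cdots(j-k+1)$.

**Approximating $1/x$.** We use Chebyshev's formula (Timan, 1963, Section 2.11.1): for all $b>1$ and $L\ge1$,

$$\min_{\deg q\le L-1}\ \max_{1\le x\le b}\left|\frac1x-q(x)\right|=\varepsilon_L(b).\tag{1}$$

### 2.2 The Algorithm and the Lower Bound

Put $\pi_i=\max\{\Pi(i),1/n\}$, so that $p_i/\pi_i\in[1,b]$ on the support.

> **Algorithm 1: Support estimation in bounded memory**
>
> **Input:** $n$, $b$, degree $L$, expected sample size $m$, and a rate $\gamma\le1$ that is a power of two.
>
> 1. Let $q(x)=\sum_{k=1}^La_kx^{k-1}$ attain (1). Set $K=\lceil100\gamma m\rceil$ and $Z=0$.
> 2. Independently draw two pairwise independent hash functions on $[n]$: a selector $\xi$ with values in $\{0,1\}$ and mean $\gamma$, and a fingerprint $\varphi$ of $\lceil\log(100K^2)\rceil$ bits.
> 3. Read $\mathrm{Poisson}(m)$ samples, *retaining* those with $\xi(i)=1$. Keep a table of the retained fingerprints and their counts.
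> 4. When a retained sample $i$ arrives and $\varphi(i)$ has count $j$, add $\sum_{k=1}^L a_k\,k\,(j)_{k-1}/(m\pi_i)^k$ to $Z$, rounded to a multiple of $n^{-3}$. Then increment the count.
> 5. Abort if more than $2m$ samples are needed, more than $K$ are retained, or $|Z|$ ever exceeds $n^3$. Otherwise return $Z/\gamma$.

In both theorems, $b>1$ and $\eta\in(0,1)$ are fixed. The constants $c,C>0$ and all implied constants depend only on $b$ and $\eta$. We assume that $n$ is sufficiently large and that

$$M\ge C\log n,\qquad 2\le L\le c\log\min\{M,n\},\qquad r\ge1.$$

**Theorem 1.** *If $\varepsilon\ge(1+\eta)\varepsilon_L$, then Algorithm 1 can be implemented with $M$ bits and $r$ passes so that it has error $\varepsilon$ and uses*

$$O\left(Ln\left(\frac{\log(rM)}{rM}\right)^{1/(L-1)}+L\,n^{1-1/L}\right)$$

*samples.*

Our main result is the converse.

**Theorem 2.** *If $\varepsilon\le(1-\eta)\varepsilon_{L-1}$, then every one-pass estimator with $M$ bits and error $\varepsilon$ uses*

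$$\Omega\left(Ln\left(\frac{\log M}{M}\right)^{1/(L-1)}+L\,n^{1-1/L}\right)$$

*samples. With $r$ passes, every such estimator uses*

$$\Omega\left(Ln\,(rM)^{-1/(L-1)}+L\,n^{1-1/L}\right)$$

*samples.*

Both theorems are proved in Appendix A.

**Where the trade-off comes from.** Take $L$ constant. Error below $\varepsilon_{L-1}$ requires information about the $L$-th moment of the probabilities, which is carried by elements seen $L$ times. An element held in memory is seen $L-1$ more times with probability about $(N/n)^{L-1}$. So a table needs about $(n/N)^{L-1}$ entries, each of about $\log(n/N)$ bits. Theorem 2 says that no other use of the memory does better in one pass.

**The proof of the lower bound.** Both hard instances are mixtures, so the samples are not independent under either one. We interpolate between the two priors and expand the acceptance probability in one coordinate at a time, around a *fixed* probability vector. This restores independence, and moment matching removes all terms of order below $L$. Bounding a distinguishing advantage through such derivatives is in the spirit of Raz & Tal (2019).

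For one pass, we follow a hierarchy of higher-order Fisher informations of the memory state. Each level is at most $O(N/n)$ times the one below it. Bounds on the first level in terms of message length appear in Barnes et al. (2020), and Diakonikolas et al. (2019) gained a logarithm in a similar quantity by a Chernoff bound. A truncation argument gives us this logarithm for all memory sizes.

For several passes, we combine the information accounting of Braverman et al. (2020; 2024) with a pointwise inequality. This inequality plays the role of the cut-and-paste bounds of Bar-Yossef et al. (2004) and Jayram (2009).

### 2.3 Assumptions on the Predictor and the Model

The hard instances use the constant predictor $\Pi\equiv1/n$. So Theorem 2 holds even if the predictor is stored for free and can be evaluated anywhere. As in the theorems of Eden et al., its accuracy is promised only on elements that can be sampled.

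Three questions remain open. We do not determine the transition as $\varepsilon/\varepsilon_L\to1$, where our bounds apply with consecutive values of $L$. For $r\ge2$ our bounds differ by a factor of order at most $(\log(rM))^{1/(L-1)}$. Finally, the lower bound does not cover algorithms that revisit positions of a stored data set in an adaptive order.

## 3 An Example

For a predictor that is accurate up to a factor of two and a fixed $\varepsilon$, the theorems give the following. The thresholds are rounded.

| Range of $\varepsilon$ | $L$ | Samples with $M$ bits, one pass | Bits needed for sample optimality |
|---|---|---|---|
| $(0.0429,\ 0.25)$ | 2 | $\Theta\big(n\frac{\log M}{M}+n^{1/2}\big)$ | $\Theta(n^{1/2}\log n)$ |
| $(0.00736,\ 0.0429)$ | 3 | $\Theta\big(n(\frac{\log M}{M})^{1/2}+n^{2/3}\big)$ | $\Theta(n^{2/3}\log n)$ |
| $(0.00126,\ 0.00736)$ | 4 | $\Theta\big(n(\frac{\log M}{M})^{1/3}+n^{3/4}\big)$ | $\Theta(n^{3/4}\log n)$ |

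For instance, error $0.01$ needs $\Theta(n^{2/3})$ samples with unlimited memory. With $\sqrt n$ bits it needs $\Theta(n^{3/4}\sqrt{\log n})$ samples.

## A Omitted Proofs

### A.1 Analysis of the Upper Bound

*Proof of Theorem 1.* The constants $C_0,\dots,C_3\ge1$ below depend only on $b$ and $\eta$. Let $R=rM$. For a large constant $A$, set

$$\beta=A\left[\left(\frac{\log R}{R}\right)^{1/(L-1)}+n^{-1/L}\right],\qquad m=\beta Ln.$$

We choose $c$ after $A$, small enough that $\beta\le1$ and $\varepsilon_L\ge n^{-1/4}$.

The counts $N_i\sim\mathrm{Poisson}(mp_i)$ are independent. For $i$ in the support, put

$$x_i=\frac{p_i}{\pi_i},\qquad Z_i=\sum_{k=1}^La_k\frac{(N_i)_k}{(m\pi_i)^k},$$

and let $\tilde S=\gamma^{-1}\sum_i\xi(i)Z_i$. Since $(j+1)_k-(j)_k=k(j)_{k-1}$, the algorithm returns $\tilde S$ up to rounding, unless it aborts or two retained elements share a fingerprint.

**Bias.** We have $\mathbb EZ_i=x_iq(x_i)$. By (1), $|\mathbb EZ_i-1|\le\varepsilon_Lx_i\le\varepsilon_Lnp_i$. Hence $|\mathbb E\tilde S-S|\le\varepsilon_Ln$.

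**Variance.** Since $|q|\le2$ on $[1,b]$, its coefficients in the Chebyshev basis of this interval are at most $4$ in absolute value. The three-term recurrence for that basis then gives $\sum_k|a_k|\le C_0^L$. For $X\sim\mathrm{Poisson}(\lambda)$,

$$\mathbb E\,(X)_k^2=\sum_{j=0}^k\binom kj^2j!\,\lambda^{2k-j}\le\lambda^k(\lambda+k)^k.$$

We have $p_i\le b\pi_i$ and $m\pi_i\ge\beta L$. So for $k\le L$,

$$\frac{\mathbb E\,(N_i)_k^2}{(m\pi_i)^{2k}}\le b^k\left(b+\frac1\beta\right)^k\le\left(\frac{2b^2}\beta\right)^L.$$

Minkowski's inequality gives $\mathbb EZ_i^2\le(C_1/\beta)^L$. The variables $\xi(i)Z_i$ are pairwise independent, so $\operatorname{Var}\tilde S\le n(C_1/\beta)^L/\gamma$.

Let $\gamma$ be the least power of two that is at least $(C_2/\beta)^L/n$. Then $\gamma\le1$ provided $A\ge C_2$. Since $\varepsilon_L$ decays geometrically, a large enough $C_2$ gives $\operatorname{Var}\tilde S\le(\eta\varepsilon_Ln/2)^2/100$. Therefore $|\tilde S-S|\le(1+\eta/2)\varepsilon_Ln$ with probability at least $0.99$.

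**Other failures.** The expected number of retained samples is $\gamma m$, so more than $K$ are retained with probability at most $0.01$. Otherwise, a fingerprint collision has probability at most $0.01$. More than $2m$ samples are needed with probability $o(1)$.

The absolute values of the increments that make up the $Z_i$ have expected sum at most $n(C_0b)^L\le n^2$, for small $c$. So an overflow of $Z$ adds $o(1)$ to the failure probability. Rounding changes the output by at most $Kn^{-3}/\gamma=o(1)$. The total failure probability is below $1/10$.

**Memory.** For $A\ge C_3$,

$$K\le201\,L\,C_2^L\beta^{1-L}\le(C_3/\beta)^{L-1}\le\frac{C_3}A\cdot\frac R{\log R}.$$

Also $\log K=O(\log n)$. With one pass, the table takes $O(K\log K)$ bits and everything else takes $O(\log n)$ bits.

For $r\ge2$, use $\lfloor r/2\rfloor$ rounds of two passes. The first pass of a round finds the $\lceil K/\lfloor r/2\rfloor\rceil$ smallest retained fingerprints exceeding all those already handled. The second performs Step 4 for these fingerprints only.

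In either case the memory is $O((K/r)\log K+\log n)$, which is at most $M$ for large $A$ and $C$. ∎

### A.2 Analysis of the Lower Bound

We work with a stream whose law is affine in the unknown parameters.

**The coin stream.** Let $\mathcal X=\{0\}\cup[1,b]$ and $B=b+1$. For an integer $d$, let $D=Bd$. Given $x\in\mathcal X^d$, define a distribution on $[d]\times\{0,1\}$ by

$$Q_x(i,1)=\frac{x_i}D,\qquad Q_x(i,0)=\frac{B-x_i}D.$$

This picks one of $d$ coins at random and flips it. We call $(i,1)$ a *head*. Every nonzero value of $Q_x$ is at least $1/D$.

A *program* is a deterministic $r$-pass, $M$-bit algorithm that reads independent $Y_1,\dots,Y_T\sim Q_x$ and outputs $F\in\{0,1\}$. Write

$$f(x)=\mathbb E_xF,\qquad v=2T/D.$$

**Proposition 3.** *Let $\ell=L-1\ge1$. Let $\mu_0,\mu_1$ be finitely supported distributions on $\mathcal X$ with mean $1$ and equal moments of orders $1,\dots,\ell$. Suppose that $M$ exceeds a suitable absolute constant and that a program has advantage*

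$$\Delta:=\big|\mathbb E_{x\sim\mu_1^d}f(x)-\mathbb E_{x\sim\mu_0^d}f(x)\big|\ge1/2.$$

*Then, for a constant $c_b>0$ depending only on $b$:*

1. $v\ge c_b\,\ell\,(rM)^{-1/\ell}$;
2. $v\ge c_b\,\ell\,d^{-1/L}$;
3. *if $r=1$, then* $v\ge c_b\,\ell\,(\ln M/M)^{1/\ell}$.

We prove this through five claims and then deduce Theorem 2.

#### Expansion around a fixed vector

Fix $x\in\mathcal X^d$. For each $i$ with $x_i\ne0$, define the score

$$s_i(i,1)=\frac1{x_i},\qquad s_i(i,0)=-\frac1{B-x_i},\qquad s_i=0\text{ elsewhere}.$$

Under $Q_x$,

$$|s_i|\le1,\qquad\mathbb Es_i=0,\qquad\mathbb Es_i^2\le2/D,\qquad s_is_{i'}=0\quad(i\ne i').\tag{2}$$

Let $U^0_{i,t}=1$ and

$$U^k_{i,t}=\sum_{1\le t_1<\dots<t_k\le t}s_i(Y_{t_1})\cdots s_i(Y_{t_k}).$$

Write $x^{i\to z}$ for $x$ with its $i$-th coordinate replaced by $z\in\mathcal X$. Then $Q_{x^{i\to z}}=Q_x\cdot(1+(z-x_i)s_i)$, so

$$f(x^{i\to z})=\sum_{k=0}^T(z-x_i)^k\,\mathbb E_x[FU^k_{i,T}].\tag{3}$$

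Define

$$W_k=\sup_{x\in\mathcal X^d}\ \sum_{i:\,x_i\ne0}\big|\mathbb E_x[FU^k_{i,T}]\big|.$$

**Claim A.1.** $\Delta\le2b\sum_{k\ge L}b^kW_k$.

*Proof.* Let $\nu=\mu_1-\mu_0$ and $\mu_\theta=\mu_0+\theta\nu$ for $\theta\in[0,1]$. Put $g_i(x)=\int f(x^{i\to z})\,d\nu(z)$. By the product rule,

$$\frac{\partial}{\partial\theta}\,\mathbb E_{x\sim\mu_\theta^d}f(x)=\sum_{i=1}^d\mathbb E_{x\sim\mu_\theta^d}\,g_i(x)=\mathbb E_{x\sim\mu_\theta^d}\sum_{i=1}^dx_i\,g_i(x).$$

The second equality holds because $g_i$ does not depend on $x_i$ and $\mathbb Ex_i=1$. Only coordinates with $x_i\ne0$ contribute to the last sum, so we may substitute (3).

The integral $\int(z-x_i)^k\,d\nu(z)$ vanishes for $k<L$. For $k\ge L$ its absolute value is at most $2b^k$. Use $x_i\le b$ and integrate over $\theta$. ∎

In Claims A.2, A.3 and A.5 we fix $x$. Expectations are taken under $Q_x$, and $i$ ranges over the nonzero coordinates of $x$.

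#### One pass

Let $r=1$, and let $\sigma_t$ be the state after $t$ steps. Define

$$h^k_{i,t}=\mathbb E[U^k_{i,t}\mid\sigma_t],\qquad J_k(t)=\sum_i\mathbb E\,(h^k_{i,t})^2,\qquad J=\sup_x\max_{t\le T}J_1(t).$$

**Claim A.2.** *For any memory size, $J\le dv$, and $W_k^2\le J\,v^{k-1}/(k-1)!$ for all $k\ge2$.*

*Proof.* For $k\ge1$ we have $U^k_{i,t+1}=U^k_{i,t}+s_i(Y_{t+1})U^{k-1}_{i,t}$. The sample $Y_{t+1}$ is independent of the past, and $\sigma_{t+1}$ is a function of $(\sigma_t,Y_{t+1})$. Conditioning first on this pair gives

$$h^k_{i,t+1}=\mathbb E\big[h^k_{i,t}+s_i(Y_{t+1})\,h^{k-1}_{i,t}\ \big|\ \sigma_{t+1}\big].\tag{4}$$

Square and apply Jensen's inequality. The cross term has mean zero by (2), so

$$J_k(t+1)\le J_k(t)+\frac2DJ_{k-1}(t),\qquad J_k(0)=0.$$

Since $J_0(t)\le d$, this gives $J\le dv$. Induction on $k\ge1$ gives

$$J_k(t)\le J\,\frac{(2t/D)^{k-1}}{(k-1)!}.$$

Now fix $k\ge2$. Let $\epsilon_i\in\{\pm1\}$ be the sign of $\mathbb E[FU^k_{i,T}]$, and put $G_t=\sum_i\epsilon_ih^k_{i,t}$. Sum (4) with these signs and apply Jensen's inequality again. Since $s_is_{i'}=0$ for $i\ne i'$,

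$$\mathbb EG_{t+1}^2\le\mathbb EG_t^2+\frac2DJ_{k-1}(t).$$

Summing over $t$ gives $\mathbb EG_T^2\le Jv^{k-1}/(k-1)!$. Finally, $F$ is a function of $\sigma_T$, so

$$\sum_i|\mathbb E[FU^k_{i,T}]|=\mathbb E[FG_T]\le(\mathbb EG_T^2)^{1/2}.\qquad∎$$

**Claim A.3.** *If $v<1$, then $J\le20M/\ln(1/v)$.*

*Proof.* Write $h_{i,t}=h^1_{i,t}$, and let $\bar h$ denote $h$ clipped to $[-2,2]$. Put $\psi(h)=\max\{|h|-2,0\}^2$, so that $h^2\le2\bar h^2+2\psi(h)$. We bound the two parts separately.

*The clipped part.* Let $\kappa=\frac13\ln(1/v)$, and fix a vector $\alpha$ with $\|\alpha\|_\infty\le2\kappa$. At most one score is nonzero on any sample, so $|\sum_i\alpha_is_i|\le2\kappa$. By (2) and the inequality $e^w\le1+w+\frac12w^2e^{|w|}$,

$$\mathbb E\exp\Big(\sum_i\alpha_is_i(Y_1)\Big)\le\exp\big(e^{2\kappa}\|\alpha\|_2^2/D\big).$$

Hence, for every $t\le T$,

$$\mathbb E\exp\Big(\sum_i\alpha_iU^1_{i,t}-\frac v2e^{2\kappa}\|\alpha\|_2^2\Big)\le1.$$

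Now substitute the random vector $\alpha_i=\kappa\bar h_{i,t}$. It is a function of $\sigma_t$, so it takes at most $2^M$ values. Summing over these values shows that the expectation is at most $2^M$. Jensen's inequality then gives

$$\kappa\sum_i\mathbb E[\bar h_{i,t}h_{i,t}]-\frac v2e^{2\kappa}\kappa^2\sum_i\mathbb E\bar h_{i,t}^2\le M\ln2.$$

We have $\bar hh\ge\bar h^2$ and $v\kappa e^{2\kappa}\le ve^{3\kappa}=1$. Therefore

$$\sum_i\mathbb E\bar h_{i,t}^2\le\frac{2M\ln2}\kappa\le\Lambda:=\frac{5M}{\ln(1/v)}.\tag{5}$$

*The remaining part.* The function $\psi$ is convex, vanishes on $[-2,2]$, and has a $2$-Lipschitz derivative. So for $|s|\le1$,

$$\psi(h+s)\le\psi(h)+\psi'(h)s+s^2\,\mathbf 1\{|h|>1\}\le\psi(h)+\psi'(h)s+s^2\bar h^2.$$

Apply Jensen's inequality to (4) with $k=1$, and use (2) and (5):

$$\sum_i\mathbb E\psi(h_{i,t+1})\le\sum_i\mathbb E\psi(h_{i,t})+\frac{2\Lambda}D.$$

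The sum starts at zero, so it never exceeds $v\Lambda\le\Lambda$. Thus $J\le4\Lambda$. ∎

#### Several passes

Let $\chi(w)=\min\{w^2,|w|\}$.

**Claim A.4.** *Let $k\ge2$, and let $w_1,\dots,w_k\ge-1$ be bounded random variables. Suppose that $\mathbb E\prod_{j\in V}w_j=0$ for every nonempty $V\subseteq[k]$. Then*

$$\mathbb E\prod_{j=1}^k|w_j|\le4^k\sum_{j=1}^k\mathbb E\chi(w_j).$$

*Proof.* Let $\omega=\max_j|w_j|$ and

$$\Gamma=\prod_j\Big(1+\frac{w_j}2\Big)-1-\sum_j\frac{w_j}2=\sum_{|V|\ge2}2^{-|V|}\prod_{j\in V}w_j.$$

Then $\mathbb E\Gamma=0$. So it suffices to prove, pointwise, that $\prod_j|w_j|\le2^k\Gamma+4^k\chi(\omega)$.

Suppose $\omega\ge1$. Since $w_j\ge-1$, we have $|w_j|\le2+w_j$. Hence

$$\prod_j|w_j|\le2^k\Big(\Gamma+1+\frac{k\omega}2\Big)\le2^k\Gamma+4^k\omega.$$

Suppose $\omega<1$. Then $\prod_j|w_j|\le\omega^2$ and $|\Gamma|\le(3/2)^k\omega^2$. Hence

$$\prod_j|w_j|-2^k\Gamma\le(1+3^k)\,\omega^2\le4^k\omega^2.\qquad∎$$

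**Claim A.5.** *For every $r\ge1$ and $k\ge2$, we have $W_k\le24\,rM\,(8v)^{k-1}/(k-1)!$.*

*Proof.* Let $\Sigma_t$ be the tuple of the $r$ states held after position $t$, one for each pass. Let $\Sigma_0$ be the tuple of states at the starts of the passes. For $1\le t<t'\le T+1$, define the mutual information, in nats,

$$\iota(t,t')=I(Y_t;\Sigma_{t-1},\Sigma_{t'-1}).$$

The tuple $\Sigma_{t-1}$ is a function of $\Sigma_0$ and $Y_{<t}$, and $Y_t$ is independent of $Y_{<t}$. So for each $t'$, the chain rule gives

$$\sum_{t<t'}\iota(t,t')\le\sum_{t<t'}I(Y_t;\Sigma_0,\Sigma_{t'-1}\mid Y_{<t})\le H(\Sigma_0,\Sigma_{t'-1})\le2rM.\tag{6}$$

Fix positions $t_1<\dots<t_k$, and put $t_{k+1}=T+1$. Cut the stream into the segments $[1,t_1),[t_1,t_2),\dots,[t_k,t_{k+1})$, and let

$$\tau=(\Sigma_0,\Sigma_{t_1-1},\dots,\Sigma_{t_{k+1}-1}).$$

Note that $\tau$ determines $F$.

A possible value of $\tau$ occurs exactly when, in each pass, every segment takes its prescribed entry state to its prescribed exit state. This follows by induction along the computation. The condition is a separate constraint on each segment. So the segments are independent given $\tau$, and the conditional law of each depends only on its two boundary tuples. In particular, $I(Y_{t_j};\tau)=\iota(t_j,t_{j+1})$.

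For $y$ with $Q_x(y)>0$, put

$$w_j(y)=\frac{\Pr[Y_{t_j}=y\mid\tau]}{Q_x(y)}-1.$$

For $w\ge-1$ we have the standard bound $(1+w)\ln(1+w)-w\ge w^2/(2+2w/3)\ge\chi(w)/3$. Since $Q_x(y)\ge1/D$,

$$\iota(t_j,t_{j+1})=\sum_yQ_x(y)\,\mathbb E\big[(1+w_j(y))\ln(1+w_j(y))-w_j(y)\big]\ge\frac1{3D}\sum_y\mathbb E\chi(w_j(y)).\tag{7}$$

For any such $y_1,\dots,y_k$ and any nonempty $V\subseteq[k]$,

$$\mathbb E\prod_{j\in V}w_j(y_j)=\mathbb E\prod_{j\in V}\left(\frac{\mathbf 1\{Y_{t_j}=y_j\}}{Q_x(y_j)}-1\right)=0.$$

The first equality uses independence given $\tau$, and the second uses unconditional independence. Thus Claim A.4 applies to $w_1(y_1),\dots,w_k(y_k)$.

By the definition of the score, $\mathbb E[s_i(Y_{t_j})\mid\tau]=(w_j(i,1)-w_j(i,0))/D$. Conditioning on $\tau$ and applying Claim A.4,

$$\Big|\mathbb E\Big[F\prod_js_i(Y_{t_j})\Big]\Big|\le\frac1{D^k}\sum_{o\in\{0,1\}^k}\mathbb E\prod_j|w_j(i,o_j)|\le\frac{8^k}{2D^k}\sum_{j=1}^k\ \sum_{o\in\{0,1\}}\mathbb E\chi(w_j(i,o)).$$

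By (7), the sum of the right side over $i$ is at most $\frac32\,8^kD^{1-k}\sum_j\iota(t_j,t_{j+1})$.

Now sum over all $t_1<\dots<t_k$. For each $j$, fix the other $k-1$ positions and sum over $t_j$ using (6). This gives

$$W_k\le3k\,8^k\,rM\,D^{1-k}\binom T{k-1}\le24\,rM\,\frac{(8v)^{k-1}}{(k-1)!},$$

where we used $T/D=v/2$ and $k\le2^{k-1}$. ∎

#### Completing the proofs

*Proof of Proposition 3.* Put $u=v/\ell$. We may assume that $u\le1/(16eb^2)$, since otherwise all three conclusions hold. For $j\ge\ell$ we have $v^j/j!\le(eu)^j$.

Claims A.1 and A.5 give

$$\frac12\le48b^2\,rM\sum_{j\ge\ell}(8ebu)^j\le96b^2\,rM\,(8ebu)^\ell.$$

This proves part 1.

For a one-pass program, Claims A.1 and A.2 give

$$\frac12\le2b^2\sqrt J\sum_{j\ge\ell}(eb^2u)^{j/2}\le4b^2\sqrt{J\,(eb^2u)^\ell}.$$

So there is a constant $c_1=c_1(b)\in(0,1)$ with

$$Ju^\ell\ge c_1^\ell.\tag{8}$$

Every program is equivalent to a one-pass program that stores its input. Apply (8) to that program, with $J\le dv=d\ell u$. This gives $u^L\ge c_1^\ell/(d\ell)$, which proves part 2 because $\ell^{1/L}\le2$.

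For part 3 we consider three cases.

- If $\ell\ge\ln\ln M$, then $(\ln M)^{1/\ell}\le e$, and part 1 suffices.
- If $v<M^{-1/(2\ell)}$, then Claim A.3 gives $J\le40\ell M/\ln M$. Now (8) suffices, since $(40\ell)^{1/\ell}\le40$.
- Otherwise $\ell<\ln\ln M$ and $v\ge M^{-1/(2\ell)}$. For large $M$,
$$M^{1/(2\ell)}\ge\exp\Big(\frac{\ln M}{2\ln\ln M}\Big)\ge\ell\ln M.$$
Hence $v\ge M^{1/(2\ell)}M^{-1/\ell}\ge\ell(\ln M/M)^{1/\ell}$. ∎

*Proof of Theorem 2.* We construct two priors, check that they give valid inputs, and turn an estimator into a program.

**The priors.** Let $\delta=n^{-1/4}$, $b'=(1-3\delta)b$ and $d=\lfloor(1-\delta)n\rfloor$. Since $L\le c\log n$ with $c$ small,

$$\varepsilon_{L-1}(b)\ge n^{-1/4},\qquad\varepsilon':=\varepsilon_{L-1}(b')=(1-O(L\delta))\,\varepsilon_{L-1}(b).$$

Consider the best approximation of $1/z$ on $[1,b']$ by a polynomial of degree at most $L-2$. By (1) and Chebyshev's alternation theorem, its error equals $\pm\varepsilon'$, with alternating signs, at some points $z_1<\dots<z_L$.

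The divided-difference weights $\prod_{l\ne j}(z_j-z_l)^{-1}$ also alternate in sign, and they annihilate polynomials of degree at most $L-2$. Rescale them to have the signs of the errors and total absolute value $2$. Their positive and negative parts are then probability measures $\zeta_1$ and $\zeta_0$. These have equal moments up to order $L-2$, and

$$\int z^{-1}\,d(\zeta_1-\zeta_0)=2\varepsilon'.$$

For $\theta\in\{0,1\}$, let $\mu_\theta$ give mass $\zeta_\theta(z_j)/z_j$ to each $z_j$ and the remaining mass to $0$. Both measures have mean $1$, and their moments agree up to order $L-1$. Their masses away from zero differ by $2\varepsilon'$.

**The inputs.** Draw $x\sim\mu_\theta^d$. By Hoeffding's inequality, with probability $1-o(1)$, both $\|x\|_1$ and the number of nonzero coordinates are within $n^{2/3}$ of their means. Call such an $x$ *typical*.

A typical $x$ has $(1-3\delta)n\le\|x\|_1\le n$. Set $p_i=x_i/\|x\|_1$ for $i\le d$, and $p_i=0$ for $i>d$. Every nonzero $p_i$ lies in $[1/n,b/n]$, so $\Pi\equiv1/n$ is a valid predictor. Typical support sizes under $\mu_1$ exceed those under $\mu_0$ by at least

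$$2\varepsilon'd-2n^{2/3}=(2-o(1))\,\varepsilon_{L-1}(b)\,n>2\varepsilon n.$$

Thus comparing an accurate estimate with a fixed threshold recovers $\theta$.

**The simulation.** Consider an estimator with $N$ samples, $M$ bits and $r$ passes. We may assume $1\le N\le n^2$. Let $T=\lceil200BN\rceil$, so that $v=O(N/n)$.

In each pass over the coin stream, feed the labels of the first $N$ heads to the estimator, each with prediction $1/n$. At the end, compare its output with the threshold. Including a counter for the heads, this uses at most $4M$ bits.

For typical $x$, a head has probability at least $1/(2B)$, so at least $100N$ heads are expected. By Chebyshev's inequality, there are fewer than $N$ with probability at most $0.04$. Given the positions of the heads, their labels are independent samples from $p$. So under either prior, the simulation outputs $\theta$ with probability at least $0.86-o(1)$.

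Its advantage is therefore greater than $1/2$. By averaging, some fixed value of the random string gives a program with advantage at least $1/2$. Apply Proposition 3 with memory $4M$. Parts 2 and 3 give the one-pass bound, and parts 1 and 2 give the $r$-pass bound. ∎
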